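# Fractional Gradients Cannot Save a Single Round: Exact Minimax Rates for (Distributed) Optimisation with Non-Local Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fractional gradient integrates the objective far from the current iterate, so lower bounds for local oracles do not apply to it. We ask how much this non-locality is worth in the worst case. We allow a randomised method to evaluate arbitrary linear functionals of the objective, exactly and in large batches. This covers linear fractional derivatives of every order and terminal, combined with any sketch and any matrix stepsize. For matrix-smooth convex and strongly convex functions, we prove that the minimax error after $T$ such batches equals that after $T$ ordinary gradients, up to a factor $1-\eta$. The dimension required is polynomial in the parameters and logarithmic in the number of functionals. For non-convex functions, we show that the determinant-normalised rate of gradient descent with a matrix stepsize is optimal up to a constant, even when clients take local fractional steps between communications. The proofs hide a hard function behind a Gaussian sum of decoys that is uniformly negligible but masks linear measurements.

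## 1 Introduction

Gradient methods learn about an objective one point at a time, and the classical proofs of their optimality rely on this. We study

$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$

without that restriction. Methods start at the origin, and $f^*=\inf f$.

**Assumption 1** (Matrix smoothness). *The function $f$ is $C^\infty$ and $q\mathbf L\preceq\nabla^2f\preceq\mathbf L$, for a known $\mathbf L\in\mathcal S^d_{++}$ and a known $q\in[-1,1)$.*

Mazumder, Vyas, and Rathore (2026) treat (1) by *compressed fractional gradient descent* (CFGD). Its two forms are

$$x_{t+1}=x_t-\mathbf D\mathbf A_t\,\partial^\beta_{b_t}f(x_t),\qquad x_{t+1}=x_t-\mathbf B_t\mathbf D\,\partial^\beta_{b_t}f(x_t),$$

with a matrix stepsize $\mathbf D$ and random sketches $\mathbf A_t,\mathbf B_t$. In its basic version, the normalised Caputo gradient of order $\beta\in(0,1)$ and terminal $b$ has coordinates

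$$\big(\partial_b^\beta f(x)\big)_i=(1-\beta)\int_0^1\partial_if\big(x+\tau(b_i-x_i)e_i\big)\,\tau^{-\beta}\,d\tau. \tag{2}$$

Their experiments favour CFGD, but their guarantees have the same order as those for ordinary gradients. They attribute this to their analysis, which compares (2) with $\nabla f(x)$. Classical lower bounds do not exclude a better analysis or a better kernel, since (2) inspects $f$ along $d$ segments of arbitrary length. We therefore ask: *can any non-local derivative give a better worst-case guarantee than the gradient, even by a constant factor?*

For smooth convex problems in high dimension, the answer is no.

### Related Work

**Fractional and Non-Local Gradients.** Shin, Darbon, and Karniadakis (2021) developed Caputo descent with adaptive terminals. Aggarwal (2024) analysed it on convex, strongly convex and non-convex classes, and found quadratics on which it outperforms gradient descent. Nagaraj (2020) considered general non-local gradients. The matrix stepsizes and determinant normalisation of CFGD come from Li, Karagulyan, and Richtárik (2023).

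**Takeaway 1:** These works analyse particular operators. They do not determine what the best operator could achieve.

**Oracle Lower Bounds.** The theory of Nemirovski and Yudin (1983) concerns local oracles. Drori (2017) and Drori and Taylor (2022) found the exact minimax errors of deterministic first-order methods. Bounds of the right order hold for randomised and parallel local methods (Woodworth and Srebro 2016; Diakonikolas and Guzmán 2020). Carmon et al. (2020b) treat oracles that reveal $f$ on a small ball.

For non-convex stationarity, the bound of Carmon et al. (2020a) has been extended to parallel queries (Zhou et al. 2025) and to dimension seven (Zhou, Liu, and Suzuki 2026). Xia and Yuan (2026) obtained its counterpart for exact function values.

General linear information is a standard model in information-based complexity (Traub, Wasilkowski, and Woźniakowski 1988). Random perturbations have also been used to hide directions before: arXiv:2612.25554 adds a random polynomial to limit what exact local replies reveal. Our Gaussian comparison lemma is of the kind used in adaptive sparse recovery (Price and Woodruff 2013).

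**Takeaway 2:** The optimisation lower bounds above all assume that an answer depends only on $f$ near the query point.

### Contributions

1. We determine the minimax error of methods with arbitrary linear measurements on convex and strongly convex matrix-smooth functions, including the constant (Theorem 1). This extends the exact bounds of Drori and of Drori and Taylor simultaneously to randomised, parallel, higher-order and non-local methods.
2. We give a general masking theorem that makes any robust zero-chain hard for linear measurements (Theorem 2).
3. We show that the determinant-normalised non-convex rate is optimal in the same model, also in a federated setting with local steps (Theorems 3 and 4).

### Preliminaries

**Notations and Symbols.** We write $\|x\|_{\mathbf L}^2=\langle\mathbf Lx,x\rangle$, and $|\mathbf L|$ for the determinant. Derivatives carry the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. TV is the total variation distance between laws. Throughout, $T,N\ge1$.

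## 2 Methods with Linear Measurements

**Definition 1.** *A measurement is a linear functional on $C^\infty(\mathbb R^d)$. A $(T,N)$-method runs for $T$ rounds. In each round it chooses a list of measurements, using a random seed and the earlier answers, and receives their exact values on $f$. It uses at most $N$ measurements in total and outputs any point $\hat x$.*

No continuity is required of a measurement. One defined only on a subspace may be extended linearly in any way. The rules of the method are defined for all possible answers, and are measurable when restricted to any finite-dimensional space of functions.

Function values, derivatives of all orders, Caputo and Riemann–Liouville derivatives, convolutions, and sketches of any of these are measurements. An iteration of CFGD is one round if its terminal is a past iterate. It is two rounds if the terminal is computed from the current gradient.

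The model is strong enough to defeat the usual hard instances. One round identifies any quadratic. A single measurement identifies a member of any finite family of functions, because a generic functional takes distinct values on the family.

## 3 Minimax Analysis

For $q\in[0,1)$, consider the functions satisfying Assumption 1 that have a minimiser with $\|x^*\|_{\mathbf L}\le1$. The error of $\hat x$ is $f(\hat x)-f^*$ if $q=0$, and $\|\hat x-x^*\|_{\mathbf L}^2$ if $q>0$. Let $\mathcal E_q(T,N)$ be the infimum, over $(T,N)$-methods, of the worst-case expected error. Define

$$A_0=0,\qquad A_{k+1}=\frac{(1+q)A_k+2+2\sqrt{(1+A_k)(1+qA_k)}}{(1-q)^2}, \tag{3}$$

$$\rho_T=\begin{cases}2\big(1+\sqrt{1+2A_T}\big)^{-2},&q=0,\\ (1+qA_T)^{-1},&q>0,\end{cases}\qquad \kappa=\begin{cases}T,&q=0,\\ \dfrac{T}{q(1-q)},&q>0.\end{cases}$$

For $q=0$ we have $\rho_T\sim T^{-2}$. For $q>0$ it decays at the rate $(1-\sqrt q)^{2T}$.

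**Theorem 1.** *Let $\eta\in(0,1)$ and $d\ge(2\kappa/\eta)^C\log(2N)$. Then*

$$(1-\eta)\rho_T\le\mathcal E_q(T,N).$$

*Error at most $\rho_T$ is achieved deterministically with one ordinary gradient per round.*

The second statement is due to Kim and Fessler (2016) and Taylor and Drori (2023). Our contribution is the first.

Take $\eta<1-\rho_{T+1}/\rho_T$. Then $T+1$ ordinary gradients give a strictly better guarantee than $T$ rounds of any linear measurements. For fixed $T,q,\eta$, this holds even when $N$ is exponential in $d$. The dependence on $N$ has the right form, since $(C/\epsilon)^d$ function values on a grid reach error $\epsilon$ in one round.

The proof uses robust zero-chains, a notion from Carmon et al. (2020a).

**Definition 2.** *A smooth function $h(y_0,\dots,y_T)$ is an $r$-chain if, for every $j$, the condition $\max_{i\ge j}|y_i|\le r$ implies $\partial_ih(y)=0$ for all $i>j$.*

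Write $w=(w^{[0]},\dots,w^{[T]})\in(\mathbb R^m)^{T+1}$, and let $\mathcal X$ be the set where every block has norm at most one. Let $\|G\|_{\mathcal X}$ be the maximum of $|G|$, $\|\nabla G\|$ and $\|\nabla^2G\|$ on $\mathcal X$. Draw $u_0,\dots,u_T$ independently and uniformly from $\mathcal U=\{\pm m^{-1/2}\}^m$.

**Theorem 2.** *Let $h$ be an $r$-chain with $r\le1$. Let $B\ge\max\{2,T,N,1/r\}$ bound its derivatives of orders $0$ to $3$ on $[-1,1]^{T+1}$, and let $m\ge CTr^{-2}\log B$. There is a random smooth function $\xi$, dependent on $u$ and lying in a fixed finite-dimensional space, such that*

$$\phi(w)=h\big(\langle u_0,w^{[0]}\rangle,\dots,\langle u_T,w^{[T]}\rangle\big)+\xi(w)$$

*has the following properties.*

1. *With probability at least $1-1/B$, $\|\xi\|_{\mathcal X}\le1/B$.*
2. *If a $(T,N)$-method measures $\phi$ and outputs $\hat w\in\mathcal X$, then $|\langle u_T,\hat w^{[T]}\rangle|\le r$ with probability at least $1-1/B$.*

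The mask $\xi$ is a Gaussian combination of all possible continuations of the chain. At any given point almost all continuations vanish, so the mask is tiny. A measurement chosen without knowledge of the true continuation responds to the decoys as strongly as to the truth. Each layer of decoys depends on earlier directions, however, so it must itself be hidden by the preceding layer.

### Optimal Matrix Stepsize

Now let $q=-1$ and $f(0)-f^*\le\Delta$. Fix $\mathbf D\in\mathcal S_{++}^d$ and use the error criterion of CFGD, namely $\|\nabla f(\hat x)\|^2_{\mathbf D/|\mathbf D|^{1/d}}$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbf D\mathbf L/|\mathbf D|^{1/d}$.

**Theorem 3.** *If $k_0=\lceil CT\log(2NT)\rceil\le d$, every $(T,N)$-method has worst-case expected error at least $c\lambda_{k_0}\Delta/T$. One ordinary gradient per round achieves $2\lambda_1\Delta/(T+1)$.*

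For the optimal uncompressed stepsize $\mathbf D=\mathbf L^{-1}$, every $\lambda_i$ equals $|\mathbf L|^{1/d}$. The rate $|\mathbf L|^{1/d}\Delta/T$ is then optimal up to a constant, whatever order, terminal or kernel is used.

## 4 Distributed Setting

Let $f=\frac1n\sum_{j=1}^nf_j$, with client $j$ holding $f_j$. Suppose first that in each round the clients report measurements chosen from the shared history. Taking $f_j=f$ shows that Theorem 1 holds unchanged, with $N$ the total number of reported values. Averaging the clients' gradients attains the bound. Giving clients different terminals or orders therefore does not improve the constant.

A *federated $(T,N)$-method* is stronger. In each of $T$ communication rounds, every client makes an arbitrarily adaptive sequence of measurements of its own function, and then all answers are shared. The total number of measurements is at most $N$. This permits long runs of local fractional descent.

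**Theorem 4.** *Let $n\ge2$. Suppose each $f_j$ is bounded below and satisfies Assumption 1 with $q=-1$, and $f(0)-f^*\le\Delta$. The bounds of Theorem 3 hold for federated $(T,N)$-methods, with the upper bound using one gradient per client and round.*

## 5 Conclusion

In high dimension, a round of linear measurements has the same worst-case value as one gradient on smooth convex and strongly convex problems. On non-convex problems this holds up to a constant, even with local steps.

### Future Work

The masking argument uses linearity in an essential way. It would be interesting to know whether quadratic measurements, such as averages of $\nabla f\nabla f^\top$, can save rounds.

### Limitations

These are worst-case results, so they are compatible with gains on structured objectives such as those in the CFGD experiments. The degree of the polynomial in Theorem 1 is large and has not been optimised. We do not determine the constant in the non-convex case.

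## References

Aggarwal, A. 2024. Convergence analysis of fractional gradient descent. *TMLR*.

Arjevani, Y.; and Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Carmon, Y.; Duchi, J. C.; Hinder, O.; and Sidford, A. 2020a. Lower bounds for finding stationary points I. *Math. Program.*, 184.

Carmon, Y.; Jambulapati, A.; Jiang, Q.; Jin, Y.; Lee, Y. T.; Sidford, A.; and Tian, K. 2020b. Acceleration with a ball optimization oracle. arXiv:2003.08078.

Diakonikolas, J.; and Guzmán, C. 2020. Lower bounds for parallel and randomized convex optimization. *JMLR*, 21.

Drori, Y. 2017. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 39.

Drori, Y.; and Taylor, A. 2022. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 68.

Kim, D.; and Fessler, J. A. 2016. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 159.

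Li, H.; Karagulyan, A.; and Richtárik, P. 2023. Det-CGD: Compressed gradient descent with matrix stepsizes for non-convex optimization. arXiv:2305.12568.

Mazumder, A.; Vyas, K.; and Rathore, P. 2026. (Distributed) fractional gradient descent with matrix stepsizes for non-convex optimisation. *FLCA Workshop at AAAI*.

Nagaraj, S. 2020. Optimization and learning with nonlocal calculus. arXiv:2012.07013.

Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

*Optimal oracle complexity of superfast convex methods*. 2026. arXiv:2612.25554.

Price, E.; and Woodruff, D. P. 2013. Lower bounds for adaptive sparse recovery. *SODA*.

Shin, Y.; Darbon, J.; and Karniadakis, G. E. 2021. A Caputo fractional derivative-based algorithm for optimization. arXiv:2104.02259.

Taylor, A.; and Drori, Y. 2023. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*, 199.

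Traub, J. F.; Wasilkowski, G. W.; and Woźniakowski, H. 1988. *Information-Based Complexity*. Academic Press.

Woodworth, B.; and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Xia, Y.; and Yuan, X.-T. 2026. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

Zhou, H.; Han, A.; Takeda, A.; and Sugiyama, M. 2025. The adaptive complexity of finding a stationary point. arXiv:2505.09045.

Zhou, H.; Liu, C.; and Suzuki, T. 2026. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

# Supplementary Material

The substitution $x\mapsto\mathbf L^{1/2}x$ preserves linear measurements, so we take $\mathbf L=\mathbf I$. Our hard distributions do not depend on the method, so in probability estimates we may fix its seed. Hoeffding's inequality gives, for $v$ uniform on $\mathcal U$ and $\|a\|\le1$,

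$$\mathbb P(|\langle v,a\rangle|\ge r)\le2e^{-mr^2/2}. \tag{4}$$

## A Single Node Case

We use two lemmas, proved in Section C.

**Lemma 1.** *A deterministic procedure makes at most $N$ adaptive linear queries to a vector. Let $\mathbf Q$ be the orthogonal projector onto the span of its queries on input $g\sim\mathcal N(0,\mathbf I)$. For fixed $z$ and $\delta>0$, the answer sequences on inputs $g$ and $g+z$ have TV distance at most $\delta/2+\mathbb P(\|\mathbf Qz\|>\delta)$.*

**Lemma 2.** *Let $(\psi_v)_{v\in\Omega}$ be finitely many smooth functions whose derivatives of orders $0$ to $3$ are bounded by $K$ on $\mathcal X$. Suppose that for each $w\in\mathcal X$, all but a fraction $p$ of them vanish near $w$. For independent standard Gaussians $g_v$,*

$$\mathbb E\Big\||\Omega|^{-1/2}\sum_vg_v\psi_v\Big\|_{\mathcal X}\le CKT\sqrt m\,p^{1/4}.$$

### Proof of Theorem 2

**Step 1: the mask.** Define

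$$h_k(w;u)=h\big(\langle u_0,w^{[0]}\rangle,\dots,\langle u_k,w^{[k]}\rangle,0,\dots,0\big),\qquad\psi_k=h_k-h_{k-1}.$$

Let $\Omega_t$ be the set of tuples $v=(v_t,\dots,v_T)$ with entries in $\mathcal U$. Put $M=4B^3\sqrt N\le B^6$. With independent standard Gaussians $g_t(k,v)$, also independent of $u$, set

$$\xi_t=|\Omega_t|^{-1/2}\sum_{k=t+1}^T\sum_{v\in\Omega_t}M^{k-t}g_t(k,v)\,\psi_k(\cdot\,;u_{<t},v),\qquad 0\le t\le T. \tag{5}$$

In particular $\xi_T=0$. Let $\xi=\sum_t\xi_t$ and

$$\phi_t=h_t(\cdot\,;u)+\xi_0+\dots+\xi_t.$$

Then $\phi_T=\phi$, and $\phi_t$ depends only on $(u_{\le t},g_{\le t})$.

**Step 2: the mask is small.** Let $k>t$. By the chain property, $\psi_k(\cdot\,;u_{<t},v)$ vanishes near $w$ whenever both $|\langle v_{k-1},w^{[k-1]}\rangle|$ and $|\langle v_k,w^{[k]}\rangle|$ are less than $r$. By (4), Lemma 2 applies conditionally on $u$ to each pair $(t,k)$, with $K=2B$ and $p=4e^{-mr^2/2}$. Hence

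$$\mathbb E\|\xi\|_{\mathcal X}\le CT^3B^{6T+1}\sqrt m\,e^{-mr^2/8}\le B^{-2}.$$

The last step uses $\sqrt m\,e^{-mr^2/16}\le2/r$ and the hypothesis on $m$. Markov's inequality proves property 1.

**Step 3: each increment is a Gaussian shift.** Define

$$z_t(k,v)=\begin{cases}M^{-1}|\Omega_t|^{1/2}\,\mathbf 1[v=u_{\ge t}],&k=t+1,\\ M^{-1}2^{m/2}\,\mathbf 1[v_t=u_t]\,g_{t+1}(k,v_{>t}),&k\ge t+2.\end{cases}$$

Since $|\Omega_t|=2^m|\Omega_{t+1}|$, replacing $g_t$ by $g_t+z_t$ in (5) adds exactly $\psi_{t+1}(\cdot\,;u)+\xi_{t+1}$. It therefore turns $\phi_t$ into $\phi_{t+1}$.

The vector $z_t$ depends only on $(u_{\ge t},g_{t+1})$, and

$$\mathbb E[z_tz_t^\top]=M^{-2}\mathbf I. \tag{6}$$

The diagonal entries follow directly from the definition. Each off-diagonal product contains either indicators of disjoint events or an independent centred Gaussian factor.

**Step 4: induction over rounds.** Let $\Pi_t(\varphi)$ be the answers in the first $t$ rounds when the method is run on $\varphi$. Set $\tau_0=0$ and

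$$\tau_t=\mathrm{TV}\Big(\big(u,g_{\ge t},\Pi_t(\phi_t)\big),\ \big(u,g_{\ge t},\Pi_t(\phi_{t-1})\big)\Big).$$

To bound $\tau_{t+1}$, condition on $u$ and on all Gaussians except $g_t$. Each measurement of $\phi_t$ is then a known affine function of $g_t$. Step 3 and Lemma 1 give

$$\tau_{t+1}\le\delta/2+\mathbb P(\|\mathbf Qz_t\|>\delta),$$

where $\mathbf Q$ is the projector associated with the first $t+1$ rounds on $\phi_t$.

The measurements of a round are chosen before its answers arrive. Thus $\mathbf Q$ is a function of $u_{<t}$ and $\Pi_t(\phi_t)$. Substituting $\Pi_t(\phi_{t-1})$ for $\Pi_t(\phi_t)$ changes the last probability by at most $\tau_t$. For $t=0$ there are no earlier answers and no substitution is needed.

After the substitution, $\mathbf Q$ depends only on $(u_{<t},g_{<t})$, so it is independent of $z_t$. Its rank is at most $N$, and (6) gives $\mathbb E\|\mathbf Qz_t\|^2\le N/M^2$. With $\delta=1/(2B^2)$,

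$$\tau_{t+1}\le\tau_t+\frac\delta2+\frac N{M^2\delta^2}=\tau_t+\frac1{2B^2}.$$

Hence $\tau_T\le1/(2B)$. Finally, $\phi_{T-1}$ is independent of $u_T$. By (4), property 2 fails with probability at most $\tau_T+2e^{-mr^2/2}\le1/B$. ∎

### Proof of Theorem 1

**Upper bound.** For convex $f$ with 1-Lipschitz gradient, the optimised gradient method of Kim and Fessler (2016) uses $T$ gradients and guarantees $f(\hat x)-f^*\le\|x^*\|^2/(2\theta_T^2)$. Here

$$\theta_0=1,\qquad 2\theta_k=1+\sqrt{1+4\theta_{k-1}^2}\ \ (0<k<T),\qquad 2\theta_T=1+\sqrt{1+8\theta_{T-1}^2}.$$

For $q=0$, (3) gives $A_k=4\theta_{k-1}^2$ for $1\le k\le T$, so $1/(2\theta_T^2)=\rho_T$.

If $f$ is also $q$-strongly convex, the method of Taylor and Drori (2023) uses $T$ gradients and guarantees $\|\hat x-x^*\|^2\le\|x^*\|^2/(1+qA_T)$.

**Lower bound.** We build a version of the Drori–Taylor function with strict margins, and then mask it. Put

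$$\varepsilon=c\eta/\kappa^2,\qquad\bar q=q+2\varepsilon,\qquad\ell=1-\bar q.$$

**Step 1: coefficients.** For $k<T$, consider the quadratic equation

$$1+A_k\gamma=A_{k+1}(\gamma-q)(1-\gamma). \tag{7}$$

Its discriminant is $(1-q)^2A_{k+1}^2-2((1+q)A_k+2)A_{k+1}+A_k^2$, which vanishes by (3). Its double root is

$$\gamma_k=\frac{1+q}2-\frac{A_k}{2A_{k+1}}=\sqrt{q+1/A_{k+1}}.$$

Both $\gamma_k-q$ and $1-\gamma_k$ are at least $1/(2\kappa)$. For $q=0$ this uses $A_k\le4k^2$.

Set $\gamma_T=q+3\varepsilon$ if $q>0$, and $\gamma_T=2/(1+\sqrt{1+2A_T})$ if $q=0$. Then $\bar q<\gamma_k\le1-\varepsilon$ and $\gamma_k\ge1/(2\kappa)$ for all $k\le T$. Define a positive unit vector $s=(s_0,\dots,s_T)$ by

$$\gamma_{k+1}s_{k+1}^2=(\gamma_k-\bar q)(1-\gamma_k-\varepsilon)s_k^2,\qquad k<T. \tag{8}$$

The ratios $s_{k+1}^2/s_k^2$ lie in $[\varepsilon,1/\varepsilon]$, so $s_k^2\ge\varepsilon^{T+1}$ for every $k$.

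The right side of (8) is at least $(1-6\kappa\varepsilon)(\gamma_k-q)(1-\gamma_k)s_k^2$. By induction using (7),

$$\sum_{i<k}s_i^2\le(1-6\kappa\varepsilon)^{-k}A_k\gamma_ks_k^2.$$

Taking $k=T$ and adding $s_T^2$ yields

$$s_T^2\ge\frac{1-6\kappa^2\varepsilon}{1+A_T\gamma_T}. \tag{9}$$

**Step 2: a convex chain.** For $0\le k\le T$, let

$$p_k=\bar q\sum_{i<k}s_ie_i+\gamma_ks_ke_k,\qquad p_{T+1}=\bar qs,\qquad\nu_k=p_k-p_{k+1},\qquad\sigma_k=(\gamma_k-\bar q)s_k^2.$$

Thus $\nu_k=(\gamma_k-\bar q)s_ke_k-\gamma_{k+1}s_{k+1}e_{k+1}$, with the second term absent for $k=T$. Every $p$ in the convex hull of $p_0,\dots,p_{T+1}$ has its $i$th coordinate in $[0,\gamma_is_i]$. For such $p$, and for $v$ with $|v_i|\le\varepsilon s_i/5$ for all $i\ge k$, (8) gives

$$\langle\nu_k,s\rangle\ge(\gamma_k+\varepsilon)\sigma_k,\qquad\langle\nu_k,p\rangle\le\gamma_k\sigma_k,\qquad|\langle\nu_k,v\rangle|\le\tfrac25\varepsilon\sigma_k. \tag{10}$$

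Define affine functions with gradients $-p_k$ by

$$a_{T+1}(y)=-\langle p_{T+1},y\rangle,\qquad a_k(y)=a_{k+1}(y)+\Big\langle\nu_k,\frac s\ell-y\Big\rangle-\frac{\varepsilon\sigma_k}{2\ell},$$

and take the Moreau envelope

$$H(y)=\min_{y'}\Big\{\max_ka_k(y')+\frac\ell2\|y'-y\|^2\Big\}.$$

It is convex with $\ell$-Lipschitz gradient. The minimiser is characterised by $y'=y+p/\ell$, where $p=-\nabla H(y)$ is a convex combination of those $p_k$ for which $a_k(y')$ is maximal. In particular $|\partial_kH|\le s_k$. We need three further properties.

*(a) Chain property.* Suppose $|y_i|\le\varepsilon s_i/5$ for all $i\ge j$. For $j\le k\le T$, (10) gives

$$\ell\,\big(a_k(y')-a_{k+1}(y')\big)=\langle\nu_k,s-p-\ell y\rangle-\tfrac12\varepsilon\sigma_k\ge\tfrac1{10}\varepsilon\sigma_k>0.$$

Only indices at most $j$ can be maximal. Therefore $\partial_iH(y)=0$ for $i>j$.

*(b) Behaviour near $s$.* Let $y=s+v$ with $|v_i|\le\varepsilon s_i/5$ for all $i$. At the point $y+p_{T+1}/\ell=s/\ell+v$, (10) gives $a_k<a_{k+1}$ for every $k$. This point is therefore the minimiser $y'$, and $\nabla H(y)=-\bar qs$.

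*(c) Value gap when $q=0$.* We have $H(y)\ge a_T(y)-\|p_T\|^2/(2\ell)$, and (b) gives $H(s)=a_{T+1}(s)-\|p_{T+1}\|^2/(2\ell)$. The function $a_{T+1}+\frac{\bar q}2\|\cdot\|^2$ is minimised at $s$. Also $\|p_T\|^2-\|p_{T+1}\|^2=(\gamma_T+\bar q)\sigma_T$. Together these give

$$H(y)+\tfrac{\bar q}2\|y\|^2-H(s)-\tfrac{\bar q}2\ \ge\ \sigma_T\Big(1-\frac{\gamma_T}2-2\varepsilon-\frac{y_T}{s_T}\Big). \tag{11}$$

Let $\bar H$ be the convolution of $H$ with a product of smooth even probability densities, obtained by scaling one fixed density to the intervals $|v_i|\le\varepsilon s_i/10$. It retains convexity and the gradient and smoothness bounds. It satisfies (a) with $\varepsilon/10$ in place of $\varepsilon/5$. By (b) it equals $H$ near $s$, and $\bar H\ge H$ by Jensen's inequality. Hence it also satisfies (11).

**Step 3: embedding and masking.** Fix a smooth $\chi$ on $[0,\infty)$ with $\chi(t)=t$ for $t\le\frac12$, with $0\le\chi'\le1$, and constant for $t\ge1$. The map $\omega(a)=\chi(\|a\|)a/\|a\|$ sends $\mathbb R^m$ into the unit ball. It is the identity on the ball of radius $\frac12$, is 1-Lipschitz, and has second derivative bounded by an absolute constant $C_\omega\ge1$.

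Split the first $m(T+1)$ coordinates of $x$ into blocks. With $\Lambda=2C_\omega/\varepsilon$, put

$$W(x)^{[k]}=\omega\Big(\frac{x^{[k]}}{\Lambda s_k}\Big),\qquad Y_k(x)=\Lambda s_k\langle u_k,W(x)^{[k]}\rangle.$$

The function $h(y)=\bar H(\Lambda s_0y_0,\dots,\Lambda s_Ty_T)$ is an $r$-chain with $r=\varepsilon/(10\Lambda)$. Since $s_k^2\ge\varepsilon^{T+1}$, its derivatives of orders $0$ to $3$ on the unit cube are at most $\varepsilon^{-CT}$.

Apply Theorem 2 with $B=N\varepsilon^{-C_1T}$, for a large absolute constant $C_1$. The dimension required is at most

$$CT^2\varepsilon^{-4}\big(\log N+T\log(1/\varepsilon)\big),$$

which the hypothesis on $d$ provides. Define

$$F(x)=\tfrac{\bar q}2\|x\|^2+\phi(W(x))=\tfrac{\bar q}2\|x\|^2+\bar H(Y(x))+\xi(W(x)).$$

Suppose property 1 of Theorem 2 holds. Then $\xi\circ W$ and its first two derivatives are bounded on all of $\mathbb R^d$ by $C\varepsilon^{-T-1}/B\le\varepsilon^2s_T^2$.

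The Jacobian $\mathbf J$ of $Y$ has norm at most one, and

$$\nabla^2(\bar H\circ Y)=\mathbf J^\top\nabla^2\bar H\,\mathbf J+\sum_k\partial_k\bar H\,\nabla^2Y_k.$$

The first term lies between $0$ and $\ell\mathbf I$. The second is block diagonal, with blocks of norm at most $s_k\cdot C_\omega/(\Lambda s_k)=\varepsilon/2$. Therefore

$$(q+\varepsilon)\mathbf I\preceq\nabla^2F\preceq(1+\varepsilon)\mathbf I.$$

Let $x^\circ=(s_0u_0,\dots,s_Tu_T,0)$. The map $Y$ is linear near this unit vector, and $Y(x^\circ)=s$. By (b), $\|\nabla F(x^\circ)\|\le\varepsilon^2s_T^2$. Strong convexity places the minimiser $x_F$ of $F$ within $\varepsilon s_T$ of $x^\circ$. Consequently

$$f(x)=(1+\varepsilon)^{-3}F((1+\varepsilon)x)$$

satisfies Assumption 1 and has its minimiser in the unit ball.

**Step 4: the error.** Run the method on $f$, and put $\tilde x=(1+\varepsilon)\hat x$. The map $W$ is deterministic, so each measurement of $f$ is a known constant plus a measurement of $\phi$. Apply property 2 with $\hat w=W(\tilde x)$. With probability at least $1-2/B$, both properties hold, so $f$ is admissible and $|Y_T(\tilde x)|\le\varepsilon s_T/10$.

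If $q>0$, we use that $Y_T$ is 1-Lipschitz and $Y_T(x^\circ)=s_T$. With (9), this gives

$$\|\tilde x-x_F\|^2\ge(1-2\varepsilon)^2s_T^2\ge(1-C\kappa^2\varepsilon)\rho_T.$$

If $q=0$, we use $\|Y(x)\|\le\|x\|$. Then (11) and (9) give

$$F(\tilde x)-F(x^\circ)\ge\sigma_T\Big(1-\frac{\gamma_T}2-3\varepsilon\Big)-2\varepsilon^2s_T^2\ge(1-C\kappa^2\varepsilon)\frac{\gamma_T(1-\gamma_T/2)}{1+A_T\gamma_T}.$$

Since $A_T\gamma_T^2/2+\gamma_T=1$, the last fraction equals $\gamma_T^2/2=\rho_T$.

Passing from $F$ to $f$ loses at most a factor $(1+\varepsilon)^3$. Errors are non-negative, so averaging over the admissible instances shows that the worst-case expected error is at least $(1-C\kappa^2\varepsilon)\rho_T$. This is at least $(1-\eta)\rho_T$ when the constant in the definition of $\varepsilon$ is small. ∎

## B Distributed Case

### Proof of Theorems 3 and 4

**Upper bound.** After the change of variables, gradient descent with stepsize one decreases $f$ by at least $\frac12\|\nabla f(x_t)\|^2$ per step. Thus $\sum_{t=0}^T\|\nabla f(x_t)\|^2\le2\Delta$. The points $x_0,\dots,x_T$ require $T$ gradients. A uniformly random one has expected error at most $2\lambda_1\Delta/(T+1)$.

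**Lower bound.** A measurement of $\frac12(f_1+f_2)$ can be obtained from one measurement at each client. It therefore suffices to prove Theorem 4.

After the change of variables, the error is a quadratic form in $\nabla f$ with eigenvalues $\lambda_i$. Our functions will depend only on its top $m(T+1)\le k_0$ eigendirections, where $m=\lceil C\log(2NT)\rceil$. So it suffices to show that the worst case of $\mathbb E\|\nabla f(\hat x)\|^2$ is at least $c\Delta/T$.

Carmon et al. (2020a, Lemmas 1 and 2) construct a function

$$H(y)=J_0(y_0)+\sum_{k=1}^TJ(y_{k-1},y_k)$$

with the following properties:

- The functions $J_0,J$ are smooth and independent of $T$. They and each of their derivatives are bounded.
- $J(a,b)=0$ whenever $|a|\le\frac12$.
- If $|y_T|<1$, some $k$ satisfies $|y_k|<1$ and $|\partial_kH(y)|>1$.

Fix an absolute constant $\Lambda\ge8(1+\sup_{k,y}|\partial_kH(y)|)$. Define $W$ and $Y$ as in Step 3 above, with this $\Lambda$ and all $s_k=1$.

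**Step 1: the clients.** Link $0$ is $J_0(\Lambda\langle u_0,w^{[0]}\rangle)$. For $k\ge1$, put

$$\psi_k(w;v,v')=J\big(\Lambda\langle v,w^{[k-1]}\rangle,\Lambda\langle v',w^{[k]}\rangle\big),\qquad\xi_k=M2^{-m}\sum_{v,v'\in\mathcal U}g_k(v,v')\psi_k(\cdot\,;v,v'),$$

with independent standard Gaussians and $M^2=2000NT^3$. Link $k$ is $\psi_k(\cdot\,;u_{k-1},u_k)$, and $\xi_k$ is its mask.

Adding link $k$ to its mask shifts $g_k$ by a vector $z_k$ with the single non-zero entry $2^m/M$ at $(u_{k-1},u_k)$. Again $\mathbb E[z_kz_k^\top]=M^{-2}\mathbf I$.

We alternate the links between two groups of clients, following Arjevani and Shamir (2015). Take groups $G_0,G_1$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. A client in $G_i$ holds $\|x\|^2/8$, plus $n/|G_i|\le3$ times the sum of the links and masks with $k\equiv i\pmod2$, evaluated at $W(x)$. The average over clients is

$$F(x)=\tfrac18\|x\|^2+H(Y(x))+\sum_k\xi_k(W(x)).$$

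Lemma 2 and (4), with $r=1/(2\Lambda)$, give $\mathbb E\sum_k\|\xi_k\|_{\mathcal X}\le CMT^2\sqrt m\,e^{-cm}$. By the choice of $m$, the sum is at most $\frac14$ with probability at least $0.9$.

On this event, every client's function is bounded below and has Hessian norm at most an absolute constant $C_2$, because each block occurs in at most two links. Enlarging $C_2$ if needed, we also have $F(0)-\inf F\le C_2T$.

**Step 2: one link per communication round.** Let $\Phi_t$ be the instance containing all masks but only links $0,\dots,t$. Let $\Pi_t$ list all answers from the first $t$ communication rounds. Put $\tau_0=0$ and

$$\tau_t=\mathrm{TV}\Big(\big(u,g_{\ne t},\Pi_t(\Phi_t)\big),\ \big(u,g_{\ne t},\Pi_t(\Phi_{t-1})\big)\Big).$$

Condition on everything except $g_{t+1}$. Lemma 1 gives $\tau_{t+1}\le\delta/2+\mathbb P(\|\mathbf Qz_{t+1}\|>\delta)$. Here $\mathbf Q$ comes from the measurements made on $\Phi_t$, during the first $t+1$ rounds, by the group that owns link $t+1$.

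Those measurements, including their local adaptivity, are determined by $\Pi_t(\Phi_t)$ and that group's own function in $\Phi_t$. This function involves neither $g_t$ nor $u_{\ge t}$, since link $t$ belongs to the other group.

At a cost of $\tau_t$, we may therefore substitute $\Pi_t(\Phi_{t-1})$ for $\Pi_t(\Phi_t)$; for $t=0$ no substitution is needed. The projector then depends only on $(u_{<t},g)$ and is independent of $z_{t+1}$. With $\delta=1/(10T)$,

$$\tau_{t+1}\le\tau_t+\frac\delta2+\frac N{M^2\delta^2}=\tau_t+\frac1{10T}.$$

Thus $\tau_T\le0.1$. Since $\Phi_{T-1}$ is independent of $u_T$, (4) shows that the output on the full instance satisfies $|Y_T(\hat x)|<1$ with probability at least $0.8$.

**Step 3: the gradient is large.** Suppose both events hold, which has probability at least $0.7$. Choose $k$ with $|Y_k(\hat x)|<1$ and $|\partial_kH(Y(\hat x))|>1$, and first ignore the masks.

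- If $\|\hat x^{[k]}\|\le\Lambda/2$, then $Y_k(\hat x)=\langle u_k,\hat x^{[k]}\rangle$. The derivative along $u_k$ has magnitude at least $1-\frac14$.
- Otherwise, block $k$ of the gradient has norm at least $\Lambda/8-\sup|\partial_kH|\ge1$.

The masks change the gradient by at most $\frac14$. Hence $\|\nabla F(\hat x)\|\ge\frac12$.

Finally, replace each client function $F_j$ by $f_j(x)=a^2F_j(x/a)/C_2$, with $a^2=\Delta/T$. On the event of Step 1 this instance is admissible. A method for it is, after rescaling, a method for the original instance. With probability at least $0.7$, the instance is admissible and the output satisfies $\|\nabla f(\hat x)\|^2\ge\Delta/(4C_2^2T)$. Averaging over instances completes the proof. ∎

## C Proofs of Technical Lemmas

### Proof of Lemma 1

Discard linearly dependent queries and apply Gram–Schmidt to the rest. This gives an equivalent procedure with adaptively chosen orthonormal queries $a_1,a_2,\dots$. Conditionally on the past, the next answer is $\mathcal N(0,1)$ on input $g$, and $\mathcal N(\langle a_i,z\rangle,1)$ on input $g+z$.

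Stop the procedure just before a query that would make $\sum_i\langle a_i,z\rangle^2$ exceed $\delta^2$. By the chain rule, the stopped answer sequences have Kullback–Leibler divergence at most $\delta^2/2$. By Pinsker's inequality, their TV distance is at most $\delta/2$.

On input $g$, stopping occurs exactly when $\|\mathbf Qz\|>\delta$. So for any event $E$ concerning the full answer sequence,

$$\mathbb P_g(E)\le\mathbb P_g(E,\text{ no stop})+\mathbb P(\|\mathbf Qz\|>\delta)\le\mathbb P_{g+z}(E)+\frac\delta2+\mathbb P(\|\mathbf Qz\|>\delta).$$

Taking the supremum over $E$ proves the claim. ∎

### Proof of Lemma 2

Let $G=|\Omega|^{-1/2}\sum_vg_v\psi_v$. For $j\in\{0,1,2\}$, consider the centred Gaussian process

$$X(w,a)=\nabla^jG(w)[a,\dots,a],\qquad w\in\mathcal X,\ \|a\|\le1.$$

Its standard deviation is at most $K\sqrt p$. Since $\mathcal X$ is convex, the derivative bounds make $(w,a)\mapsto X(w,a)$ a $CK$-Lipschitz map into $L^2$.

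The index set has dimension $2m(T+1)$ and radius at most $2\sqrt T$. Its covering number at $L^2$-scale $t$ therefore satisfies

$$\log\mathcal N(t)\le CmT\log\big(1+CK\sqrt T/t\big)\le CmT^{3/2}K/t.$$

Dudley's entropy bound states that a centred Gaussian process with standard deviation at most $\sigma$ satisfies $\mathbb E\sup|X|\le C\sigma+C\int_0^{2\sigma}\sqrt{\log\mathcal N(t)}\,dt$. With $\sigma=K\sqrt p$, it gives

$$\mathbb E\sup|X|\le CK\sqrt m\,T^{3/4}p^{1/4}.$$

Summing over the three values of $j$ proves the lemma. ∎
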